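\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title[The Cost of Minimal Width]{An Exponential Cost in Depth for ReLU Nets of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feed-forward $\Relu$ nets with $d$ inputs and one output become universal approximators exactly when their hidden layers reach width $d+1$. We ask whether this minimal width is also efficient, and we show that in every dimension $d\geq 2$ one more neuron per layer can save an exponential amount of depth. We construct a function that is computed at width $d+2$ with depth $O(kd^2)$ and that can also be computed at width $d+1$, but only with depth exponential in $k$. The lower bound allows arbitrary real weights, and it persists when the net need only be correct up to a prescribed multiplicative constant. The function is the minimum of two functions, each of which is computed at width $d+1$ with depth $O(kd^2)$. The proof counts mod $2$ cycles in an arrangement of hyperplanes containing the hidden representations of the net.
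\end{abstract}
\maketitle

\section{Introduction}

Deep neural nets drive much of applied machine learning, and a growing body of theory seeks to explain which functions an architecture can express and at what cost. Two resources govern this cost. Depth counts the successive transformations applied to the input, while width limits what can be passed from one transformation to the next. We study what happens to the first resource when the second is made as small as universality permits. Our activation is $\Relu(t)=\max(0,t)$, and we abbreviate
\[t^+=\Relu(t),\qquad t^-=\Relu(-t).\]

The classical theorems of Cybenko \cite{Cyb} and Hornik-Stinchcombe-White \cite{HSW} obtain universal approximation from unbounded width. Hanin-Sellke \cite{HS} proved that, for scalar functions of $d$ variables, unbounded depth serves equally well if and only if the width is at least $d+1$. Hanin \cite{Han} showed that width $d+3$ suffices to compute every continuous piecewise affine function on a cube exactly. Thresholds of this kind have since been studied for other activations, norms and output dimensions \cite{Joh,KL,PYLS,CW}.

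Such thresholds leave open whether a narrow net is efficient. Telgarsky \cite{Tel} proved that giving up depth can cost exponentially many neurons. Lu-Pu-Wang-Hu-Wang \cite{Lu} found a polynomial cost for giving up width and asked whether an exponential one is possible. Vardi-Yehudai-Shamir \cite{VYS} gave a negative answer for approximation with high probability over the input. In that sense, width $\max(d+2,10)$ simulates any net with polynomial overhead. They conjectured that no comparable simulation exists below width $d+2$.

Our main result separates the widths $d+1$ and $d+2$ exponentially, both for exact computation and for approximation in relative error. We use the conventions of \cite{HS}. A $\Relu$ net $\mathcal N$ of depth $L$ computes a function
\begin{equation}\label{E:net}
f_{\mathcal N}=A_L\circ\Relu\circ A_{L-1}\circ\cdots\circ\Relu\circ A_1,
\end{equation}
where the $A_i$ are affine maps with arbitrary real coefficients and $\Relu$ acts on each coordinate. Its width is the largest dimension of a hidden layer.

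\begin{theorem}\label{T:main}
Let $d\geq 2$ and $k\geq 1$ be integers, and let $\Lambda\geq 1$. There are functions $g_0,g_1:[-1,1]^d\to[0,\infty)$ such that the following statements hold for $f=\min(g_0,g_1)$.
\begin{enumerate}[label=(\roman*)]
\item Each of $g_0,g_1$ is computed by a net of width $d+1$ and depth at most $2kd^2$, and $f$ is computed by a net of width $d+2$ and depth at most $3kd^2$.
\item The function $f$ is computed by a net of width $d+1$ and depth at most $2^{d+1}\,2^{k(d-1)}$.
\item If a net $\mathcal N$ of width at most $d+1$ satisfies $f\leq f_{\mathcal N}\leq \Lambda f$ on a neighborhood of the origin, then its depth is at least
\[\frac{2^{k/(d+5)}}{4(d+1)}.\]
The same bound holds if $\mathcal N$ has at most $d-1$ outputs and $f\leq \Psi\circ f_{\mathcal N}\leq\Lambda f$ near the origin for some function $\Psi$.
\end{enumerate}
\end{theorem}

\noindent For fixed $d$, the least depth at which width $d+1$ computes $f$ is therefore $2^{\Theta(k)}$, against $O(k)$ at width $d+2$. Taking $k=d(d+5)$ gives a separation in the dimension as well, between depth $O(d^4)$ and depth $2^d/(4d+4)$. The theorem also shows that taking a single minimum of two nets of minimal width can cost an exponential amount of depth. Since $\Psi$ is arbitrary, the last statement says that a much shallower net cannot discard even one dimension of its input without losing track of the order of magnitude of $f$. We know of no earlier superpolynomial separation between two universal widths for scalar $\Relu$ nets with $d\geq 2$ inputs and unrestricted weights.

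The upper bounds are proved in \S\ref{S:UB}. They use repeated folding, as in \cite{MPCB,Tel}, and the max-min strings of \cite{HS}. The lower bound is proved in \S\ref{S:LB}. Its starting point is that a $\Relu$ neuron projects a half-space onto a hyperplane, a fact that also underlies the lower bounds in \cite{HS,PYLS}. After $n$ neurons of a net of width $d+1$, the image of the input thus lies in $n+1$ hyperplanes. The net may have exponentially many linear pieces, but these hyperplanes have only polynomially many cells.

Our function $f$ vanishes on a union of cones of codimension two. Around each cone it carries a pattern, resembling a vernier scale, no stretch of which occurs anywhere else. Such a pattern cannot be folded away quickly, so a net that is not very deep must first collapse the cone along itself. We show that it cannot collapse all the cones. Degree arguments have been used to prove that certain widths are not universal \cite{CW,RL}. Here mod $2$ degrees bound the depth at a width that is universal. The count of windows in \S\ref{S:planar} adapts the familiar bound on the number of distinct substrings of a word with a small grammar \cite{Cha}.

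We make two remarks on the scope of Theorem \ref{T:main}. First, the error in (iii) is multiplicative, and the proof uses the behavior of the net arbitrarily close to the zero set of $f$. We obtain no lower bound for additive error, whether uniform or in probability. In particular, we prove an analog of the conjecture of \cite{VYS} and not the conjecture itself. Second, residual connections remove the obstruction. The construction in \S\ref{S:short} computes $f$ using $O(kd^2)$ residual blocks on $\R^{d+1}$, each containing a single neuron.

\section{Proof of the Upper Bounds in Theorem \ref{T:main}}\label{S:UB}

Fix $d,k,\Lambda$ and set
\[m=d-1,\qquad N=2^k,\qquad h=N^{-m}.\]
We write points of $\R^d$ as $(s,u)=(s_1,\ldots,s_m,u)$. A \emph{word} is a sequence $\alpha=(a_1,\ldots,a_i)$ of digits in $\{0,\ldots,N-1\}$. For $j\leq i$ we put
\[[\alpha]_j=\sum_{l\leq j}a_lN^{-l},\qquad [\alpha]=[\alpha]_i.\]
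The construction involves a constant $\ep\in(0,1]$, which will be chosen in Lemma \ref{L:rigid} and plays no role in the upper bounds.

\begin{definition}
For a word $\theta$ of length $m$ and $\iota\in\{0,1\}$, let
\[p^\iota_\theta(s)=\sum_{j=1}^m[\theta]_j\,s_j^+ +\frac{\iota h}{4}\,(1+[\theta])\,s_m^+ .\]
Define
\begin{equation}\label{E:f}
g_\iota(s,u)=\min_\theta\,\bigl|u-p^\iota_\theta(s)\bigr|+\sum_{j=1}^m s_j^-+\ep s_m^+,\qquad f=\min(g_0,g_1).
\end{equation}
\end{definition}

\noindent These functions are continuous, piecewise linear and positively homogeneous on $\R^d$. Parts (i) and (ii) of Theorem \ref{T:main} are the next two propositions.

\begin{proposition}\label{P:short}
On $[-1,1]^d$, each $g_\iota$ is computed with width $d+1$ and depth at most $2kd^2$, and $f$ is computed with width $d+2$ and depth at most $3kd^2$.
\end{proposition}

\begin{proposition}\label{P:long}
On $[-1,1]^d$, the function $f$ is computed with width $d+1$ and depth at most $2^{d+1}N^m$.
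\end{proposition}

\subsection{Proof of Proposition \ref{P:short}}\label{S:short}
On a compact set, a neuron with a large bias carries a coordinate without change. One hidden layer of width $r+1$ therefore implements any map
\begin{equation}\label{E:block}
x\mapsto x+\ell(x)^+v,\qquad x,v\in\R^r,\quad \ell\text{ affine}.
\end{equation}
One such map replaces $u$ by $|u|$, and $m$ such maps add to $u$ any linear combination of the $s_j^+$.

Fix $\iota$ and write $[\theta]=\sum_{l=1}^{km}b_l2^{-l}$ in binary. Then
\[p^\iota_\theta=\frac{\iota h}{4}s_m^+ +\sum_{l=1}^{km}b_l\gamma_l,\qquad \gamma_l=2^{-l}\Bigl(\sum_{j\geq l/k}s_j^+ +\frac{\iota h}{4}s_m^+\Bigr).\]
The numbers $p_\theta^\iota$ thus form the set $c+D_1$, where $c$ is a linear combination of the $s_j^+$ and
\[D_l=\Bigl\{\sum_{l'\geq l}\pm\gamma_{l'}/2\Bigr\},\qquad D_{km+1}=\{0\}.\]
Since $\gamma_l\geq2\gamma_{l+1}\geq 0$, the set $\gamma_l/2+D_{l+1}$ lies in $[0,\infty)$. The set $D_l$ is the union of this set and its negative, so
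\[\dist(u,D_l)=\dist\bigl(|u|-\gamma_l/2,\;D_{l+1}\bigr).\]
Hence $(km+1)d$ maps of the form \eqref{E:block} replace $u$ by $\min_\theta|u-p^\iota_\theta|$ and leave $s$ unchanged. Another $m$ maps and the output layer add the remaining terms of \eqref{E:f}, because $s_j^-=s_j^+-s_j$. This computes $g_\iota$ with $r=d$ and depth $(km+2)d\leq 2kd^2$.

To compute $f$, take $r=d+1$ and store two copies of $u$. Apply the procedure above to one copy with $\iota=0$ and to the other with $\iota=1$. Take their minimum by one more map, and add the remaining terms. The depth is $2(km+1)d+d+1\leq 3kd^2$. \qed

\subsection{Proof of Proposition \ref{P:long}}
Let $\theta'$ be the word following $\theta$ in lexicographic order, and let $j_\theta$ be the first position at which they differ. The $2N^m$ points $p^\iota_\theta(s)$ are ordered in the same way for every $s$. The gaps between them alternate between the \emph{short} and \emph{long} gaps
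\begin{equation}\label{E:gaps}
p^1_\theta-p^0_\theta=\frac h4(1+[\theta])s_m^+,\qquad
p^0_{\theta'}-p^1_\theta=\sum_{j=j_\theta}^{m-1}N^{-j}s_j^+ +\frac h4(3-[\theta])s_m^+ .
\end{equation}
We close these gaps one at a time while preserving the distance from $u$ to the points.

Suppose that $[p,p+\gamma]$ is a gap, and that the gap to its left either is absent or has length at least $\gamma$ for every $s$. Using $m$ layers, translate $u$ and all the points so that $p=0$. Then apply
\[u\mapsto u-2\max\bigl(0,\min(u,\gamma/2)\bigr).\]
This map fixes $u\leq0$, translates $u\geq\gamma$ by $-\gamma$, and sends $u\in[0,\gamma]$ to $-\min(u,\gamma-u)$. It therefore preserves the distance to the points, provided that we close the gap by translating all points to its right by $-\gamma$. The other gaps keep their lengths.

The function $\gamma/2$ is a non-negative combination of the $s_j^+$, so it is a maximum of $2^m$ linear functions. Thus $\max(0,\min(u,\gamma/2))$ is a max-min string in the sense of \cite{HS}. It is computed by carrying $(s,u)$ in $d$ neurons and updating a running value $z$ in the last neuron by
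\[\max(z,\ell)=\ell+(z-\ell)^+,\qquad \min(z,\ell)=\ell-(\ell-z)^+.\]
Closing one gap takes at most $m+2^m+1\leq 2^d$ layers of width $d+1$.

By \eqref{E:gaps}, every short gap is at most every long gap. Moreover, a long gap is at most any long gap to its left whose index $j_\theta$ is no larger. We may therefore close all the short gaps first, and then the long gaps in order of decreasing $j_\theta$. A single point $p$ remains, and $2d\leq2^d$ more layers compute $|u-p|$ and add the remaining terms of \eqref{E:f}. \qed

\section{Proof of the Lower Bound in Theorem \ref{T:main}}\label{S:LB}

Near the origin, a net of width $d+1$ is described by a map of the following kind.

\begin{definition}
A \emph{step} is a map $P$ between vector spaces of the same dimension $q+1$ that either is linear of rank at least $q$, or has the form
\[P(y)=A\bigl(y-\ell(y)^+v\bigr),\]
where $A$ is a linear isomorphism, $\ell$ is linear and $\ell(v)=1$. In the second case we call $\ker\ell$ the \emph{hinge} of $P$. A \emph{cascade} of length $n$ on a $q$-dimensional space $V$ is a composition
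\[\phi=P_n\circ\cdots\circ P_1\circ\phi_0,\]
where $\phi_0$ is an injective linear map into a space of dimension $q+1$ and the $P_j$ are steps. We write $\phi_j=P_j\circ\cdots\circ P_1\circ\phi_0$. The cascade is \emph{faithful} to a function $g:V\to[0,\infty)$ if
\[\phi(x)=\phi(x')\quad\Longrightarrow\quad g(x)\leq\Lambda g(x').\]
\end{definition}

\noindent A step sends at most two rays to the origin. It also sends a union of $j$ hyperplanes into a union of $j+1$ hyperplanes. Hence
\begin{equation}\label{E:hyper}
\phi_j(V)\text{ lies in a union of $j+1$ hyperplanes through the origin.}
\end{equation}
If $\phi$ is faithful to $g$, then so is each $\phi_j$. Also, a fiber of $\phi$ that meets the zero set of $g$ is then contained in that zero set.

\begin{proposition}\label{P:main}
Let $\ep$ be sufficiently small in terms of $d,k,\Lambda$, and let $n\geq1$ satisfy
\begin{equation}\label{E:N}
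N\geq100(n+1)^{d+5}.
\end{equation}
Then every cascade on $\R^d$ that has length at most $n$ and is faithful to $f$ has an image of dimension $d$.
\end{proposition}

Let us deduce Theorem \ref{T:main}(iii). Let $\mathcal N$ have depth $L$, and let $\phi$ be the one-sided derivative of $f_{\mathcal N}$ at the origin, so that $f_{\mathcal N}(\rho x)=f_{\mathcal N}(0)+\rho\phi(x)$ for small $\rho>0$. Regard every layer, including the input and the output, as a coordinate subspace of $\R^{d+1}$.

The linear part of each $A_i$ in \eqref{E:net} is a product of at most $d+1$ steps. So is the one-sided derivative of each $\Relu$, which acts on every coordinate by $t$, $0$ or $t^+$. Thus $\phi$ is a cascade of length at most $n=2(d+1)L-1$. It is faithful to $f$, since $f$ is homogeneous and $f\leq\Psi\circ f_{\mathcal N}\leq\Lambda f$ near the origin. Its image has dimension less than $d$. So \eqref{E:N} fails, and since $100<2^{d+5}$ we obtain
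\[2(d+1)L=n+1>\tfrac12\,2^{k/(d+5)},\]
as required.

The rest of this section proves Proposition \ref{P:main}. We assume \eqref{E:N}, all cascades have length at most $n$ and $q\leq d$, and we set
\[M=(n+1)^{d+1}.\]

\subsection{Chains and cascades}
By a \emph{cone} we mean a convex polyhedral cone with apex at the origin. A \emph{$p$-chain} is a finite sum mod $2$ of indicator functions of $p$-dimensional cones. Two such sums are identified if they agree outside finitely many cones of lower dimension. We do not distinguish a finite union of $p$-dimensional cones from its chain. After subdivision, a chain $c$ is a sum of distinct cones of a simplicial fan. Their union is $\supp c$, and the sum of their facets is $\partial c$. We write $[c]_y$ for the germ of $c$ at $y$. If $\pi$ is a linear surjection, then $\pi^{-1}c$ denotes the chain $c\circ\pi$, and $\partial\pi^{-1}c=\pi^{-1}\partial c$.

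Let $\phi$ be continuous, piecewise linear and positively homogeneous. To define $\phi_*c$, subdivide $c$ into cones on which $\phi$ is linear, and add the images of those on which $\phi$ is injective. At a generic point $y$ this gives
\[\phi_*c\,(y)=\sum_{\phi(x)=y}c(x).\]
The operation $\phi_*$ is linear and respects composition. Images of cones are closed, so $[\phi_*c]_y=0$ whenever $y\notin\phi(\supp c)$.

If $\phi$ sends a ray to the origin, then $\phi_*$ need not commute with $\partial$. The next lemma shows that for a cascade the discrepancy
\[\delta_\phi(c)=\partial\phi_*c+\phi_*\partial c\]
has small rank.

\begin{lemma}\label{L:chains}
\begin{enumerate}[label=(\alph*)]
\item If $\phi$ has no zero on $\supp c\setminus\{0\}$, then $\delta_\phi(c)=0$.
\item Let $Y$ be a union of at most $n+1$ hyperplanes through the origin in a space of dimension $q+1$. For any $y$, the germs $[c]_y$ of $q$-chains supported in $Y$ with $[\partial c]_y=0$ form a space of dimension at most $M$.
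\item Let $\phi$ be a cascade on $V$, and let $W$ be the space of $q$-chains $c$ in $V$ such that $\phi$ has no zero on $\supp\partial c\setminus\{0\}$. Then $\dim\delta_\phi(W)\leq2nM$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we may assume that $c$ is a simplicial cone on which $\phi$ is linear. The claim is clear if $\phi$ is injective on $c$, or if it lowers the dimension by at least two. If it lowers the dimension by one, then $\phi_*c=0$. A generic fiber in $c$ is then a segment, which is bounded because $c$ contains no ray of the kernel. Its two endpoints cancel, so $\phi_*\partial c=0$.

For (b), each hyperplane is cut by the others into at most $(n+1)^q$ open convex cells. If $\partial c$ vanishes on a ball around $y$, then $c$ is constant on the intersection of this ball with each cell. So $[c]_y$ is determined by at most $M$ coefficients.

For (c), put $W_0=W$. Let $W_j$ consist of those $c\in W_{j-1}$ for which $(\phi_{j-1})_*c$ vanishes near every non-zero point of $P_j^{-1}(0)$. By (a) and induction,
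\[\partial(\phi_j)_*c=(\phi_j)_*\partial c,\qquad c\in W_j.\]
In particular, for $c\in W_{j-1}$ the boundary of $(\phi_{j-1})_*c$ is supported in $\phi_{j-1}(\supp\partial c)$. By the definition of $W$, this set contains no ray that $P_j$ sends to the origin. There are at most two such rays, so \eqref{E:hyper} and (b) show that $W_j$ has codimension at most $2M$ in $W_{j-1}$. The last of these subspaces lies in the kernel of $\delta_\phi$.
\end{proof}

We will also need to look at a cascade in the directions transverse to a cone.

\begin{lemma}\label{L:local}
Let $\phi$ be a cascade on $V$, and let $\sigma\neq\{0\}$ be a cone of dimension at most $q-2$. Suppose that each $\phi_j$ is linear and injective on $\sigma$, and that $\phi_{j-1}(\sigma)$ lies on one closed side of the hinge of $P_j$ whenever $P_j$ has a hinge. Let $\pi$ and $\varpi$ be the quotient maps by $\spn\sigma$ and $\spn\phi(\sigma)$, and let $x\neq0$ lie in the relative interior of $\sigma$.

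Then there is a cascade $\psi$ on $V/\spn\sigma$, of the same length as $\phi$, such that $\varpi\circ\phi=\psi\circ\pi$ near $x$. Moreover, if $U$ is a sufficiently small cone with $x$ in its interior, then for every chain $c$ in $V/\spn\sigma$,
\begin{equation}\label{E:local}
\bigl[\phi_*(U\cap\pi^{-1}c)\bigr]_{\phi(x)}=\bigl[\varpi^{-1}\psi_*c\bigr]_{\phi(x)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $S_j=\spn\phi_j(\sigma)$. If $\phi_{j-1}(x)$ lies on the hinge of $P_j$, then that hinge contains $S_{j-1}$, and we set $\widetilde P_j=P_j$. Otherwise $P_j$ agrees near $\phi_{j-1}(x)$ with a linear map $\widetilde P_j$ of rank at least $q$. In both cases $\widetilde P_j$ maps $S_{j-1}$ isomorphically onto $S_j$, and
\[\widetilde P_j(y+z)=\widetilde P_j(y)+\widetilde P_j(z),\qquad z\in S_{j-1}.\]
Hence $\widetilde P_j$ induces a step between the quotients by $S_{j-1}$ and $S_j$. These steps, together with the map induced by $\phi_0$, define $\psi$.

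Choose $U$ so that $\phi$ agrees on $U$ with $\widetilde\phi=\widetilde P_n\circ\cdots\circ\widetilde P_1\circ\phi_0$. In \eqref{E:local} we may assume that $c$ is a cone and that $\widetilde\phi$ is linear on $\pi^{-1}c$. Then $\widetilde\phi$ is injective on $\pi^{-1}c$ if and only if $\psi$ is injective on $c$. If they are not injective, both sides vanish. If they are, then $\widetilde\phi$ is a linear isomorphism from $\pi^{-1}c$ onto $\varpi^{-1}\psi(c)$ that takes $x$ to $\phi(x)$, and \eqref{E:local} follows.
\end{proof}

\noindent We call $\psi$ the \emph{localization} of $\phi$ along $\sigma$.

\subsection{The zero set}
A \emph{leaf} is a word of length $m-1$. Let $\alpha$ be a word of length $i\leq m-1$, and let $V_\alpha$ be the space of dimension $q=d-i$ with coordinates $(s_{i+1},\ldots,s_m,u)$. Define $f_\alpha$ on $V_\alpha$ by the formula \eqref{E:f} for $f$, with $s_1=\cdots=s_i=0$ and with $\theta$ restricted to the words that extend $\alpha$. The empty word gives $f$ itself.

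If $\beta$ extends $\alpha$ and has length $i'\leq m-1$, define $\pi_\beta:V_\alpha\to V_\beta$ and a cone $Z_\beta\subset V_\alpha$ of dimension $i'-i$ by
\[\pi_\beta(s,u)=\Bigl(s_{i'+1},\ldots,s_m,\;u-\sum_{i<j\leq i'}[\beta]_js_j\Bigr),\qquad
Z_\beta=\{(s,u)\in\ker\pi_\beta:\ s\geq0\}.\]
We use three properties of these cones.

\begin{enumerate}[label=(Z\arabic*)]
\item The zero set $Z$ of $f_\alpha$ is the union of the $(q-2)$-dimensional cones $Z_\tau$, over all leaves $\tau$ that extend $\alpha$. This is immediate from \eqref{E:f}.

\item Near the relative interior of $Z_\beta$ we have $f_\alpha=f_\beta\circ\pi_\beta$. Indeed, on that relative interior the terms $|u-p_\theta^\iota|$ with $\theta$ extending $\beta$ vanish. The other terms do not, because the differences $[\theta]_j-[\beta]_j$ are all $\geq0$ or all $\leq 0$, and the one with $j=i'$ is non-zero.

\item Suppose that $q\geq3$. For a digit $a$, let $Z(a)$ be the union of the $Z_\tau$ with $\tau$ extending $\alpha a$. On $Z(a)\setminus\{0\}$ we have
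\[[\alpha a]\leq \frac{u}{\sum_j s_j}<[\alpha a]+N^{-i-1},\]
so the sets $Z(a)$ meet only at the origin. We may therefore fix finite unions $K_a$ of $q$-dimensional cones such that $K_a\cap Z=Z(a)$ and $Z(a)\setminus\{0\}$ lies in the interior of $K_a$. We also fix a vector $e_a$ that generates the ray $Z_{\alpha a}$.
\end{enumerate}

Faithfulness passes to localizations in the following way. Let $\phi$ be faithful to $f_\alpha$, and let $\psi,\psi'$ be its localizations along cones $\sigma\subset Z_\beta$ and $\sigma'\subset Z_{\beta'}$ that span $\ker\pi_\beta$ and $\ker\pi_{\beta'}$. We regard $\psi,\psi'$ as cascades on $V_\beta,V_{\beta'}$. Suppose that $\phi(x)=\phi(x')$ for relative interior points $x\in\sigma$ and $x'\in\sigma'$, and that $\phi(\sigma)$ and $\phi(\sigma')$ have the same span. Then
\begin{equation}\label{E:joint}
\psi(\xi)=\psi'(\xi')\quad\Longrightarrow\quad f_\beta(\xi)\leq\Lambda f_{\beta'}(\xi').
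\end{equation}
To see this, scale $\xi,\xi'$ to be small and lift them to points near $x,x'$. The images of the lifts under $\phi$ differ by a small vector in $\spn\phi(\sigma)$. Moving the first lift parallel to $\sigma$ makes the images equal, and then (Z2) gives \eqref{E:joint}.

\subsection{The planar case}\label{S:planar}
We first treat $q=2$, which is the whole problem when $d=2$. For a leaf $\tau$, write $w=s_m$. Then
\[f_\tau(w,u)=\dist(u,\,w^+Q_\tau)+w^-+\ep w^+,\]
where $Q_\tau\subset[0,1]$ consists of the $2N$ points
\[\vartheta\quad\text{and}\quad\vartheta+\frac h4(1+\vartheta),\qquad \vartheta=[\tau a],\quad 0\leq a<N.\]
The function $f_\tau$ is positive away from the origin. The set $Q_\tau$ consists of two interleaved arithmetic progressions with slightly different spacings. Its gaps alternate between short ones, of length $\frac h4(1+\vartheta)<\frac h2$, and long ones, of length $\frac h4(3-\vartheta)>\frac h2$.

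A \emph{block} of $\tau$ is a sector spanned by $(1,\vartheta)$ and $(1,\vartheta+2h)$, where $\vartheta=[\tau a]$ and $a+2<N$. Its \emph{middle ray} passes through $(1,\vartheta+h)$. The next lemma says that a block can be recognized from the values of $f_\tau$ on it, even after a linear change of variables and a bounded multiplicative error.

\begin{lemma}\label{L:rigid}
The following holds for all sufficiently small $\ep>0$. Let $\tau,\tau'$ be leaves, let $J$ be a block of $\tau$, and let $T$ be an invertible linear map with
\[\Lambda^{-1}f_\tau\leq f_{\tau'}\circ T\leq\Lambda f_\tau\quad\text{on }J.\]
Then $\tau'=\tau$, and the middle ray of $J$ lies in the interior of $T(J)$, apart from the origin.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $T_\ep$ along a sequence $\ep\to0$, with $\tau,\tau',J$ fixed. Let $z_1<\cdots<z_5$ be the points of $Q_\tau$ with $(1,z_i)\in J$. We have $f_\tau(1,z_i)=\ep$, while
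\[f_{\tau'}(w,u)\geq\max\bigl(\ep|w|,\,|u|-|w|\bigr).\]
So the vectors $T_\ep(1,z_i)$ are bounded, and we may assume that $T_\ep$ converges to a linear map $T_0$.

Denote by $f^0_\tau,f^0_{\tau'}$ the functions with $\ep=0$. In the limit, $f^0_{\tau'}\circ T_0$ has the same zeros in $J$ as $f^0_\tau$, namely the five rays through the $(1,z_i)$. If $T_0$ were singular, the zero set of $f^0_{\tau'}\circ T_0$ would be a line, a half-plane or the plane. So $T_0$ is invertible. It induces a M\"obius map that takes $z_1,\ldots,z_5$ to consecutive points $z_1',\ldots,z_5'$ of $Q_{\tau'}$, in increasing or decreasing order. Both $z_1,z_3,z_5$ and $z_1',z_3',z_5'$ are arithmetic progressions, so this map is affine and preserves ratios of gaps.

Let $\gamma_i=|z_{i+1}-z_i|$ and $\gamma_i'=|z'_{i+1}-z'_i|$. Since $\gamma_1<\gamma_2$, the gap $\gamma_1'$ is short. Since $\gamma_1<\gamma_3$ and short gaps grow to the right, the $z_i'$ are increasing. Therefore
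\[\frac{1+z_1}{4}=\frac{\gamma_1}{\gamma_1+\gamma_2}=\frac{\gamma'_1}{\gamma'_1+\gamma'_2}=\frac{1+z'_1}{4}.\]
It follows that $\tau'=\tau$ and $T_0(J)=J$. So $T_\ep$ is not a counterexample once $\ep$ is small.
\end{proof}

From now on $\ep$ is as in Lemma \ref{L:rigid}, and $\Lambda\ep<h/8$. We show that the images of planes belonging to different leaves cannot cancel.

\begin{proposition}\label{P:planar}
Let $t\leq2(n+1)^2$. Let $\psi^1,\ldots,\psi^t:\R^2\to\R^3$ be cascades, and let $\tau_1,\ldots,\tau_t$ be leaves such that, for all $l,l'$,
\[\psi^l(x)=\psi^{l'}(x')\quad\Longrightarrow\quad f_{\tau_l}(x)\leq\Lambda f_{\tau_{l'}}(x').\]
If $\sum_l\psi^l_*\R^2=0$, then every leaf occurs an even number of times among the $\tau_l$.
\end{proposition}

\begin{proof}
A ray in $\R^3$ is \emph{marked} if it contains $\psi^l(x)$ for some $l$ and some $x\neq0$ near which $\psi^l$ is not linear. Given such an $x$, let $j$ be least such that $\psi^l_j$ is not linear near $x$. Then $\psi^l_{j-1}$ maps a neighborhood of $x$ into one of the $j$ planes given by \eqref{E:hyper}. That plane differs from the hinge of the $j$th step, and $\psi^l_{j-1}(x)$ lies on the line where the two meet. Hence there are at most $t\sum_{j\leq n}2j=tn(n+1)$ marked rays.

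Fix a leaf $\tau$. A \emph{window} is a sector spanned by $(1,\vartheta)$ and $(1,\vartheta+4h)$, where $\vartheta=[\tau a]$, $a$ is a multiple of $5$ and $a+4<N$. Each window is a union of two blocks, and distinct windows meet only at the origin. By \eqref{E:N} there are at least $20(n+1)^7$ windows. Let $\psi=\psi^l$ with $\tau_l=\tau$. We make two observations about each $\psi_j$.

First, if $\psi_j$ is linear on a window, then it is injective there. Suppose not. Since $\psi_j$ vanishes only at the origin, it then maps the window onto a single ray. Take adjacent points $z_1,z_2$ of $Q_\tau$ with $x_i=(1,z_i)$ in the window, and let $x=(x_1+x_2)/2$. Then $\psi_j(x)=\psi_j(\mu x_i)$ for some $i$ and some $\mu\in(0,1]$. This gives $h/8\leq f_\tau(x)\leq\Lambda\ep$, a contradiction.

Second, given a plane $H$ and a ray $\rho\subset H$, at most two windows are mapped by $\psi_j$ linearly and injectively onto sectors of $H$ containing $\rho$. Indeed, $\rho$ divides such a sector into two parts, one of which contains the image of a block. Among three windows, two would have these parts on the same side of $\rho$, and one part would contain the other. A block $J$ of one window would then have its image inside the image of another window $W'$. The linear map $T=(\psi_j|_{W'})^{-1}\circ\psi_j|_J$ would contradict Lemma \ref{L:rigid}, since $W'$ does not contain the middle ray of $J$.

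Now suppose that $\psi$ is not linear on a window, and let $j$ be least such that $\psi_j$ is not linear on it. Its image under $\psi_{j-1}$ lies in one of $j$ planes and contains one of the two rays in which that plane meets the hinge. By the two observations, there are at most $\sum_{j\leq n}4j=2n(n+1)$ such windows. Of the remaining windows, at most $2(n+1)\cdot tn(n+1)$ have an image containing a marked ray. Summing over $l$, we have excluded at most
\[4t^2(n+1)^3\leq16(n+1)^7\]
windows. So there is a window $W$ such that every $\psi^l$ with $\tau_l=\tau$ is linear and injective on $W$, and $\psi^l(W)$ contains no marked ray. Fix a block $J\subset W$.

Call a \emph{cell} any component of the complement, in some plane, of the origin and the marked rays. For each $l$ with $\tau_l=\tau$, the set $\psi^l(W)\setminus\{0\}$ lies in a unique cell $\Omega_l$. Fix such an $l$. We compute the value of $\psi^{l'}_*\R^2$ on $\Omega_l$, for an arbitrary index $l'$.

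This chain is the sum of the images $\psi^{l'}(\kappa)$, where $\kappa$ runs over the maximal sectors on which $\psi^{l'}$ is linear, and only those on which it is injective are counted. Each image is a plane or is bounded by marked rays. If it lies in the plane of $\Omega_l$, it therefore either contains $\Omega_l$ or misses it. Suppose that $\psi^{l'}(\kappa)\supset\Omega_l$, and apply Lemma \ref{L:rigid} to $T=(\psi^{l'}|_\kappa)^{-1}\circ\psi^l|_J$. We find that $\tau_{l'}=\tau$ and that the middle ray of $J$ is interior to $T(J)\subset\kappa$. So $\kappa$ is the sector containing $W$, and $\Omega_{l'}=\Omega_l$. Conversely, if $\tau_{l'}=\tau$ and $\Omega_{l'}=\Omega_l$, then the sector containing $W$ does cover $\Omega_l$.

Thus $\sum_{l'}\psi^{l'}_*\R^2$ takes on $\Omega_l$ the value
\[\#\{l':\ \tau_{l'}=\tau,\ \Omega_{l'}=\Omega_l\}\pmod 2.\]
The sum vanishes, so the indices with $\tau_l=\tau$ fall into classes of even size.
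\end{proof}

\subsection{Proof of Proposition \ref{P:main}}
If $d=2$, Proposition \ref{P:planar} with $t=1$ shows that $\phi_*\R^2\neq0$, and we are done. In higher dimensions a cascade may escape the planar obstruction by collapsing a cone $Z_\tau$ along itself. We first show that the obstruction remains wherever the image of $Z_\tau$ survives as a chain, and then that some such image must survive.

In the next two lemmas $\phi$ is a cascade on $V_\alpha$ that is faithful to $f_\alpha$, and $q=\dim V_\alpha\geq3$. If $c$ is a $q$-chain with
\begin{equation}\label{E:transverse}
\dim(Z\cap\supp\partial c)<q-2,
\end{equation}
then $c$ is constant near a generic point of $Z_\tau$. So it restricts to a $(q-2)$-chain $c_\tau$ supported in $Z_\tau$.

\begin{lemma}\label{L:shadow}
If $c$ satisfies \eqref{E:transverse} and $[\phi_*c]_y=0$, then $[\phi_*c_\tau]_y=0$ for every leaf $\tau$ extending $\alpha$.
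\end{lemma}

\begin{proof}
Subdivide $V_\alpha$ into a simplicial fan in which $\supp c$ and the cones making up $Z$ are unions of cones. Take it so fine that each $\phi_j$ is linear on each cone, and each $\phi_{j-1}$ maps each cone to one closed side of the hinge of $P_j$.

Suppose that $[\phi_*c_\tau]_y\neq0$. Choose a generic point $z$ of $\supp\phi_*c_\tau$, so close to $y$ that $[\phi_*c]_z=0$. Here generic means that no cone of the fan has an image of dimension less than $q-2$ containing $z$, and that all images of cones in $Z$ that contain $z$ have the same span $S$.

By faithfulness, $\phi^{-1}(z)\subset Z$. Since $\dim Z=q-2$, this fiber consists of finitely many points $x_l$. Each lies in the relative interior of a $(q-2)$-dimensional cone $\sigma_l\subset Z_{\tau_l}$ on which $\phi$ is injective. Let $\psi^l$ be the localization along $\sigma_l$, and let $\varpi$ be the quotient map by $S$. By \eqref{E:local},
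\[[\phi_*c]_z=\sum_{l\in I}\bigl[\varpi^{-1}\psi^l_*\R^2\bigr]_z,\qquad I=\{l:\ c(x_l)=1\}.\]
Hence $\sum_{l\in I}\psi^l_*\R^2=0$.

By \eqref{E:joint}, each $\psi^l$ vanishes only at the origin, so $\psi^l_*\R^2$ has no boundary by Lemma \ref{L:chains}(a). All these chains are supported in the planes $H/S$, where $H$ runs over the hyperplanes in \eqref{E:hyper} that contain $S$. These planes cut each other into at most $2n(n+1)$ sectors, and each chain is constant on each sector. So the chains span a space of dimension at most $2n(n+1)$.

By repeatedly removing a minimal vanishing subsum, we can therefore partition $I$ into sets of size at most $2n(n+1)+1$, over each of which the sum vanishes. By \eqref{E:joint}, Proposition \ref{P:planar} applies to each of these sets. Thus the number of $l\in I$ with $\tau_l=\tau$ is even. But this number mod $2$ is the value of $\phi_*c_\tau$ at $z$, a contradiction.
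\end{proof}

\begin{lemma}\label{L:survive}
\begin{enumerate}[label=(\alph*)]
\item If $y=\phi(e_a)\neq0$, then $[\phi_*Z_\tau]_y\neq0$ for some leaf $\tau$ extending $\alpha a$.
\item There are at most $2n(2n+1)M$ digits $a$ with $\phi(e_a)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $q$, for all words $\alpha$ and all faithful cascades at once. If $q=3$, then $\alpha a$ is a leaf and $Z_{\alpha a}$ is the ray through $e_a$, so (a) holds.

\smallskip
\emph{Part (a) in dimension $q$ implies part (b) in dimension $q$.} If $\phi(e_a)=0$, then for some $j$ the vector $\phi_{j-1}(e_a)$ generates a ray that $P_j$ sends to the origin. There are at most $2n$ choices of $j$ and of this ray. Fix one, let $y$ generate the ray, and let $I$ be the set of corresponding digits. Write $\chi=\phi_{j-1}$. It suffices to show that $|I|\leq(2n+1)M$, and we may assume that $I$ is not empty.

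By (Z3), $\supp\partial K_a$ meets $Z$ only at the origin. By faithfulness, it therefore contains no preimage of $y$ under $\chi$, and no zero of $\chi$ other than the origin. Hence
\[[\partial\chi_*K_a]_y=[\delta_\chi(K_a)]_y .\]
By Lemma \ref{L:chains}(b) and (c), the germs $[\chi_*K_a]_y$ span a space of dimension at most $(2n+1)M$. If $|I|$ were larger, some non-empty sum $c$ of the $K_a$ with $a\in I$ would satisfy $[\chi_*c]_y=0$. For $a$ occurring in this sum and $\tau$ extending $\alpha a$ we have $c_\tau=Z_\tau$. Lemma \ref{L:shadow} would give $[\chi_*Z_\tau]_y=0$ for all such $\tau$, contradicting (a) for the cascade $\chi$.

\smallskip
\emph{Both parts in dimension $q-1\geq3$ imply part (a) in dimension $q$.} Put $\pi=\pi_{\alpha a}$, and let $\psi$ be the localization of $\phi$ along the ray $Z_{\alpha a}$. By \eqref{E:joint}, $\psi$ is faithful to $f_{\alpha a}$. We mark with a prime the cones and sets belonging to $V_{\alpha a}$. Let $\varpi$ and $U$ be as in Lemma \ref{L:local} with $x=e_a$, and take $U$ so small that $U\setminus\{0\}$ lies in the interior of $K_a$ and in the half-space $s_{i+1}>0$.

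Call a digit $b$ \emph{good} if $\psi_*Z'_\tau\neq0$ for some leaf $\tau$ extending $\alpha ab$. By the inductive hypothesis and \eqref{E:N}, the number of good digits is at least
\begin{equation}\label{E:good}
N-2n(2n+1)M>(4n+1)M.
\end{equation}
For a leaf $\tau$ extending $\alpha a$ we have $Z_\tau\cap U=U\cap\pi^{-1}Z'_\tau$. So \eqref{E:local} gives
\begin{equation}\label{E:near}
[\phi_*(Z_\tau\cap U)]_y=[\varpi^{-1}\psi_*Z'_\tau]_y,
\end{equation}
and this germ is non-zero whenever $\psi_*Z'_\tau\neq0$. We must show that, for some good $b$, it is not cancelled by the part of $Z_\tau$ outside $U$.

Consider the $q$-chains
\[C_b=K_a\cap\pi^{-1}K'_b,\qquad B_b=C_b+(U\cap\pi^{-1}K'_b),\]
so that $B_b$ is the part of $C_b$ outside $U$. The map $\pi$ sends $K_a\cap Z$ into $Z'$, and $Z'$ meets $\supp\partial K'_b$ only at the origin. Hence $\supp\partial C_b$ meets $Z$ only along the ray through $e_a$. By faithfulness, $\phi$ has no zero on $\supp\partial C_b\setminus\{0\}$, and $y$ has no preimage there other than $e_a$. On $U$ the chain $\partial C_b$ agrees with $\pi^{-1}\partial K'_b$. Applying \eqref{E:local} to $\partial K'_b$ and to $K'_b$, we obtain
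\[[\phi_*\partial C_b]_y=[\varpi^{-1}\psi_*\partial K'_b]_y,\qquad
[\phi_*B_b]_y=[\phi_*C_b]_y+[\varpi^{-1}\psi_*K'_b]_y .\]
Take the boundary of the second identity and use the first. This gives
\[[\partial\phi_*B_b]_y=[\delta_\phi(C_b)]_y+[\varpi^{-1}\delta_\psi(K'_b)]_y .\]
By Lemma \ref{L:chains}(c), each term on the right ranges over a space of dimension at most $2nM$ as $b$ varies. By Lemma \ref{L:chains}(b), the germs $[\phi_*B_b]_y$ therefore span a space of dimension at most $(4n+1)M$. By \eqref{E:good}, some non-empty sum $c$ of the $B_b$ over good digits satisfies $[\phi_*c]_y=0$.

The chain $c$ satisfies \eqref{E:transverse}. Indeed, $Z\cap\supp\partial c$ lies in the union of the ray through $e_a$ and the set $Z(a)\cap\partial U$. The ray has dimension $1<q-2$. Each cone $Z_\tau\subset Z(a)$ contains the interior point $e_a$ of $U$, so it meets each facet of $U$ in dimension less than $q-2$.

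Finally, take a digit $b$ occurring in $c$ and a leaf $\tau$ extending $\alpha ab$ with $\psi_*Z'_\tau\neq0$. Then $c_\tau$ is the part of $Z_\tau$ outside $U$, and Lemma \ref{L:shadow} gives $[\phi_*c_\tau]_y=0$. Together with \eqref{E:near}, this shows that $[\phi_*Z_\tau]_y\neq0$.
\end{proof}

To finish the proof of Proposition \ref{P:main}, let $d\geq3$ and let $\alpha$ be the empty word. By Lemma \ref{L:survive}(b) and \eqref{E:N}, some digit $a$ has $y=\phi(e_a)\neq0$. By Lemma \ref{L:survive}(a), some leaf $\tau$ has $[\phi_*Z_\tau]_y\neq0$. Lemma \ref{L:shadow} with $c=\R^d$ then gives $\phi_*\R^d\neq0$. So $\phi$ is injective on some $d$-dimensional cone, and its image has dimension $d$. This proves Proposition \ref{P:main}, and with it Theorem \ref{T:main}. \qed

\end{document}
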